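# On-Policy Fixed Points of Discounted and Bootstrapped Critics Are Intractable under Partial Observability

Claude

*Autonomous unpublished manuscript*

## Abstract

Many reinforcement learning algorithms seek a policy that is greedy with respect to its own action values. In partially observable problems such memoryless stochastic policies are known to exist. We show that the cost of finding one depends on how the critic weights future rewards. Suppose that rewards lie in $[0,1]$, the environment mixes at rate $\alpha$, no message is too rare, and the reward $k$ steps ahead has weight $\Gamma_k\in[0,1]$. Let $\delta=\min_c\sum_k\alpha^k|\Gamma_k-c|$. Any accuracy above $\delta$ can be reached with polynomial time and experience. If $\delta>0$, reaching accuracy $\delta/100$ is PPAD-complete. When the number of hidden states is unrestricted, it also requires experience exponential in the mixing time. Constant weights, as in the method of Jaakkola, Singh and Jordan, are therefore the only tractable choice. The lower bounds extend to the on-policy fixed points of Q-learning and of Sarsa($\lambda$) with $\gamma\lambda<1$.

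## 1 INTRODUCTION

A reinforcement learner typically estimates the values of its actions and shifts its policy towards the better ones. It comes to rest when the policy is greedy with respect to the values that the policy itself produces. In a Markov decision problem (MDP) such a policy can be computed in polynomial time, with or without discounting.

For partially observable problems (POMDPs), Jaakkola, Singh and Jordan (1995) proposed a learner of this kind with two unusual features. It uses Monte-Carlo returns instead of bootstrapping, and its discount factor tends to one. They showed that its improvement steps increase the average reward, and described it as computationally tractable. Most algorithms in use have neither feature. We ask whether tractability survives without them.

Discounting and bootstrapping are known to change the behavior of the learner. They can prevent an optimal policy from being a resting point (Pendrith & McGarity, 1998), the discounted update need not be a gradient (Nota & Thomas, 2020), and Sarsa can oscillate (Gordon, 1996). Resting points nevertheless exist when action selection is continuous (de Farias & Van Roy, 2000; Perkins & Pendrith, 2002; see also Meyn, 2024). Convergence has been proved when the policy is sufficiently insensitive to the values (Perkins & Precup, 2003), and convergence to a bounded region more generally (Zhang, Tachet des Combes, & Laroche, 2023). These results leave open whether a better algorithm could find the resting points efficiently.

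We show that in the worst case none can. For explicitly given environments the problem is complete for PPAD, the class that captures Brouwer fixed points (Papadimitriou, 1994). For unknown environments we prove an exponential lower bound on experience, with no complexity assumption. Both bounds set in within a constant factor of the accuracy that the undiscounted method already attains.

These results differ from the NP-hardness of finding the best memoryless policy (Vlassis, Littman, & Barber, 2012), since we ask only for a resting point. The closest complexity results known to us concern other models. Stationary points of single-player games with imperfect recall correspond to the undiscounted case, and are hard only at very high precision (Tewolde et al., 2023). PPAD-hardness is known for stochastic games, where several agents have different rewards (Daskalakis, Golowich, & Zhang, 2023). It is also known for performative prediction, where the data depend directly on the deployed parameters (Anagnostides et al., 2026). Here there is one agent, one reward signal and a fixed environment.

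## 2 PARTIAL OBSERVABILITY

The environment has finitely many states $s$, actions $a$ and messages $m$. In state $s$ the learner sees a message drawn from $P(m|s)$ and chooses an action. It receives a reward in $[0,1]$ whose law depends on $(s,a)$, and the state changes to $s'$ with probability $p^a_{ss'}$. A policy is a table of probabilities $\pi(a|m)$.

Unless stated otherwise we make two assumptions.

* **Mixing.** Any two next-state distributions $p^a_{s\,\cdot}$ and $p^{a'}_{s'\cdot}$ are within total variation distance $\alpha\in(0,1)$. We call $\tau=1/(1-\alpha)$ the mixing time. Every policy then has a unique stationary distribution $P^\pi$ and an average reward $R^\pi$.
* **Frequency.** There is $\mu>0$ with $P^\pi(m)\ge\mu$ for all $\pi$ and $m$.

In computational statements, $\alpha$ and the weights defined below are fixed and rational. The input is a POMDP given by rational tables, together with $\lceil1/\mu\rceil$ in unary.

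## 3 A WEIGHTED MONTE-CARLO POLICY EVALUATION

Draw a state from $P^\pi(s|m)$, take action $a$ at time $0$, and follow $\pi$ afterwards. Let $e^\pi_k(m,a)$ be the expected reward at time $k$. For weights $\Gamma_0,\Gamma_1,\ldots\in[0,1]$ define

$$Q^\pi_\Gamma(m,a)=\sum_{k\ge0}\Gamma_k\,[e^\pi_k(m,a)-R^\pi].\tag{1}$$

The choice $\Gamma_k\equiv1$ gives the values of Jaakkola et al. (1995), which we write as $Q^\pi$. The choice $\Gamma_k=\gamma^k$ gives discounted returns. Truncated and hyperbolic returns are also included.

Under any policy, one transition contracts total variation distance by the factor $\alpha$. Hence the series converges, and

$$|e^\pi_k(m,a)-e^\pi_k(m,a')|\le\theta\alpha^k\qquad\text{for all }\pi,m,a,a',k\tag{2}$$

holds with $\theta=1$. Some environments admit a smaller $\theta$.

Call $\pi$ **$(\epsilon,\zeta)$-greedy** if, at every message, the actions with

$$Q^\pi_\Gamma(m,a)<\max_{a'}Q^\pi_\Gamma(m,a')-\epsilon$$

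have total probability at most $\zeta$. Our upper bound has $\zeta=0$. Our lower bounds allow $\zeta=1/4$, which leaves room for exploration. By Markov's inequality they also apply to the stopping rule $\max_aQ^\pi_\Gamma(m,a)-V(m)\le\epsilon/4$ for all $m$, where $V(m)=\sum_a\pi(a|m)Q^\pi_\Gamma(m,a)$.

The governing quantity is the distance of the weights from a constant sequence:

$$\delta=\min_{c\in[0,1]}\ \sum_{k\ge0}\alpha^k\,|\Gamma_k-c|.\tag{3}$$

It vanishes exactly when the weights are constant. For $\Gamma_k=\gamma^k$ we show in the Appendix that

$$\frac18\,\frac{\alpha(1-\gamma)}{(1-\alpha\gamma)^2}\ \le\ \delta\ \le\ 8\,\frac{\alpha(1-\gamma)}{(1-\alpha\gamma)^2}.\tag{4}$$

## 4 THRESHOLD THEOREMS

We begin with what the undiscounted method achieves. This is a finite-time form of the argument of Jaakkola et al. (1995), combined with a bias estimate of the kind given by Baxter and Bartlett (2001). See also Kakade and Langford (2002) and Kar et al. (2026). We include it as the benchmark for the lower bounds.

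**Theorem 1** *Let $\eta,\beta\in(0,1)$. There is a learner that knows only $\alpha$, $\mu$ and the sets of messages and actions, and that with probability at least $1-\beta$ returns a policy that is $(\theta\delta+\eta,0)$-greedy simultaneously for all weight sequences. Its experience and running time are polynomial in $\tau$, $1/\mu$, $1/\eta$, $\log(1/\beta)$ and the number of actions. They do not depend on the number of hidden states.*

The learner ignores $\Gamma$. Our main results say that an efficient method designed for $\Gamma$ cannot do much better.

**Theorem 2** *Fix any $\alpha$, any non-constant weights, and $0<\epsilon\le\delta/100$. Finding an $(\epsilon,1/4)$-greedy policy is PPAD-complete. This holds even with two actions and with messages determined by the state.*

**Theorem 3** *There are absolute constants $c,C>0$ with the following property. For every $\tau\ge C$ and all non-constant weights, there is a family of two-action POMDPs with mixing time $\tau$, at most $C\tau\log(\tau^2/\delta)$ messages, and $\mu\ge\delta\tau^{-C}$. Any learner that returns a $(\delta/100,1/4)$-greedy policy with probability at least $1/2$ on every member needs at least $2^{c\tau}$ steps on some member.*

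The learner in Theorem 3 may have unlimited memory and computation, and may even observe and set the hidden state. The family has exponentially many hidden states, but this does not affect Theorem 1. Thus, for fixed non-constant weights, accuracy $2\delta$ costs polynomially many steps in $\tau$ on these environments, while accuracy $\delta/100$ costs exponentially many.

The factor $100$ disappears when accuracy is measured in units of $\theta$.

**Theorem 4** *Fix $\alpha$, non-constant weights and $\epsilon>0$. Let the input include a number $\theta$ satisfying (2), with $\lceil1/\theta\rceil$ in unary. Finding a $(\theta\epsilon,1/4)$-greedy policy takes polynomial time if $\epsilon>\delta$, and is PPAD-hard if $\epsilon<\delta$.*

The proofs are in the Appendix. For $1/2\le\alpha\le\gamma<1$, equation 4 places the threshold at order $(1-\gamma)\tau^2$. In this range, accuracy $\epsilon$ is tractable once the horizon $1/(1-\gamma)$ exceeds a constant times $\tau^2/\epsilon$, and is intractable below a smaller constant times that value. Shortening the horizon is what makes the problem hard.

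The mechanism is easiest to see with two actions and message frequencies that do not depend on the policy. Let $G(m)$ be the difference between the two action values at $m$, and let $\pi_m$ be the probability of the first action. Without discounting, the policy improvement theorem gives $\partial R^\pi/\partial\pi_m=P(m)G(m)$. Hence

$$P(m)\,\frac{\partial G(m)}{\partial\pi_{m'}}=P(m')\,\frac{\partial G(m')}{\partial\pi_m}.\tag{5}$$

A rare message cannot steer a frequent one without being steered back more strongly.

Any non-constant weighting breaks this reciprocity. We use this to build an *amplifier*, in which one message copies the decision of a rarer message and exerts no influence on it. A chain of amplifiers compensates for the dilution caused by reading many inputs. Arbitrary feedback circuits can then be built while losing only a constant factor in accuracy.

## 5 THE STANDARD ALGORITHMS

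A bootstrapped critic moves a table $q$ towards an expected target of the form

$$(T^\pi q)(m,a)=Q^\pi_\Gamma(m,a)+E^\pi\{B(m_0,m_1,a_1,m_2,a_2,\ldots)\mid m_0=m,\ a_0=a\}.\tag{6}$$

Here $B$ is a bounded function that may depend on $q$ and $\pi$. Two examples are:

* Q-learning, with target $r_0+\gamma\max_aq(m_1,a)$ (see Singh, Jaakkola, & Jordan, 1994). It has $\Gamma=(1,0,0,\ldots)$.
* Sarsa($\lambda$) with $\gamma\lambda<1$, with target $\sum_k(\gamma\lambda)^k[r_k+\gamma(1-\lambda)q(m_{k+1},a_{k+1})]$. It has $\Gamma_k=(\gamma\lambda)^k$.

Their $n$-step and average-reward versions also have this form.

**Corollary** *Let the weights be non-constant. The lower bounds of Theorems 2 and 3 apply to finding $q$ and $\pi$ with $\|T^\pi q-q\|_\infty\le\delta/400$, where $\pi$ either is the Boltzmann policy of $q$ at temperature at most $\delta/300$, or takes a $q$-greedy action with probability at least $3/4$ at every message.*

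For Q-learning, $\delta=1$ whenever $\alpha\ge1/2$. Reaching an on-policy Bellman residual of $1/400$ is therefore PPAD-hard for every discount factor, already at mixing time $2$. Since the messages in our instances aggregate states, the Corollary also covers MDPs with linear function approximation.

Very little needs to be hidden for hardness to appear.

**Theorem 5** *Suppose $\Gamma_0=1$ and $\Gamma_\ell\le1/16$ for some $\ell$. Finding a $(1/40,1/4)$-greedy policy is PPAD-hard when there are two actions and each message is emitted by at most two states. This remains true with any bootstrap term (6). In place of one-step mixing, these instances have a state with a self-loop that is reached from anywhere within $\ell$ steps with probability at least $1/2$.*

Nor does it help to replace the critic by a nonlinear or model-based criterion of bounded span. A **test of span $L$** is any rule that accepts or rejects $\pi$ given $\pi$ and the stationary law, under $\pi$, of $L$ consecutive triples of message, action and reward.

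Call a test **sound** if it passes one minimal check. In fully observed irreducible MDPs where actions do not affect transitions, it must accept only policies that are $(1/100,1/4)$-greedy for the mean immediate reward.

**Theorem 6** *For every $L$ and every sound test of span $L$, finding an accepted policy in a POMDP is PPAD-hard. The instances are periodic, and mix with $\alpha=1/2$ when sampled once every $L+1$ steps.*

## 6 CONCLUSIONS

Among the critics (1), only constant weights allow a greedy policy to be approximated to arbitrary accuracy at polynomial cost. This holds unconditionally for experience, and holds for computation unless PPAD is tractable. Adding a bootstrap term to non-constant weights does not help. The Monte-Carlo returns and vanishing discount of Jaakkola et al. (1995) are in this sense necessary.

The lower bounds are worst-case statements about a single policy evaluated on its own stationary data. They do not cover learning from a fixed data distribution or from data pooled over many policies. They also do not prevent a learner that never settles from collecting high reward.

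## APPENDIX

### A.1 Proof of Theorem 1

Let $h=1/\lceil8\tau^2/(\mu\eta)\rceil$. Start from a deterministic policy and repeat the following.

1. Estimate every difference $Q^\pi(m,a)-Q^\pi(m,a')$ to within $\eta/4$.
2. If some estimate exceeds $3\eta/4$ and has $\pi(a'|m)>0$, move probability $h$ from $a'$ to $a$ at $m$. Otherwise stop.

All probabilities remain multiples of $h$. Let $\pi'$ be the policy after a move. By contraction, $\|P^{\pi'}-P^\pi\|_{TV}\le\alpha\|P^{\pi'}-P^\pi\|_{TV}+h$, so this distance is at most $h\tau$. The undiscounted values of the hidden states satisfy $|Q^\pi(s,a)-Q^\pi(s,a')|\le\tau$. The exact improvement formula (Jaakkola et al., 1995, equation 16) now gives

$$R^{\pi'}-R^\pi=h\sum_sP^{\pi'}(s)P(m|s)\,[Q^\pi(s,a)-Q^\pi(s,a')]\ \ge\ h\Big(\frac{\mu\eta}2-2h\tau^2\Big)\ \ge\ \frac{h\mu\eta}4 .$$

There are therefore at most $4/(h\mu\eta)$ moves.

To obtain the estimates, let $A$ be the number of actions and repeat the following trial. Follow $\pi$ for $L$ steps, observe the message $m$, and take a uniformly random action $a$. Then follow $\pi$ and sum $L$ rewards, beginning with the reward for $a$.

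Whatever the past, the probability of $(m,a)$ is within $\alpha^L$ of $P^\pi(m)/A$. The mean of the sum times the indicator of $(m,a)$ is within $L\alpha^L$ of $(P^\pi(m)/A)\sum_{k<L}e_k^\pi(m,a)$. Truncation changes a difference of values by at most $\tau\alpha^L$. Take $L$ to be a large constant times $\tau\log(2\tau A/\mu\eta)$. By Azuma's inequality and a union bound, ratios of averages over polynomially many trials give the required accuracy in all rounds with probability at least $1-\beta$. If the model is given, the values can instead be computed exactly.

At termination, let $\pi(a'|m)>0$, let $a$ be any action, and put $\Delta_k=e_k^\pi(m,a)-e_k^\pi(m,a')$. Then $\sum_k\Delta_k\le\eta$. With $c$ the minimizer in (3),

$$\sum_k\Gamma_k\Delta_k=c\sum_k\Delta_k+\sum_k(\Gamma_k-c)\Delta_k\le\eta+\theta\delta.\qquad\square$$

### A.2 The weights

**Lemma 1** *If $\delta>0$, there are $\ell\ge1$ and $J\ge0$ such that*

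$$g:=\sum_{j=0}^J\alpha^{j+\ell}\,|\Gamma_{j+\ell}-\Gamma_j|>\frac{12\,\delta}{100}.$$

*Proof.* Let $g_\ell$ be this sum with $J=\infty$, and let $g^*=\sup_\ell g_\ell$. It suffices to show $\delta\le8g^*$.

Let $L$ be least with $\alpha^L\le1/2$, and let $\delta(c)$ be the sum in (3). Comparing $\Gamma_{j+L}$ with $\Gamma_j$ gives

$$\delta(c)\le\sum_{k<L}\alpha^k|\Gamma_k-c|+g_L+\tfrac12\delta(c).$$

Average this over $c=\Gamma_0,\ldots,\Gamma_{L-1}$. The first term on the right has average at most $L^{-1}\sum_{\ell=1}^{L-1}(1+\alpha^{-\ell})g_\ell\le3g^*$. Hence $\delta/2\le4g^*$. $\square$

The triangle inequality also gives $g^*\le2\delta$. For $\Gamma_k=\gamma^k$,

$$g_\ell=\frac{\alpha(1-\gamma)}{1-\alpha\gamma}\cdot\alpha^{\ell-1}\sum_{i<\ell}\gamma^i .$$

The second factor is at most $1/(1-\alpha\gamma)$. It is at least a quarter of that when $\ell$ is least with $(\alpha\gamma)^\ell\le1/2$. This proves (4).

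### A.3 Sampling networks

We represent numbers by mixing probabilities, as in reductions for Nash equilibria (Daskalakis, Goldberg, & Papadimitriou, 2009). Sharpening a gate by giving it many inputs is an idea of Deligkas et al. (2023).

A **network** has $n$ nodes. Each node $v$ has a list $u_1,\ldots,u_d$ of input nodes, with repetitions allowed, and a function $F_v:\{\pm1\}^d\to\{\pm1\}$. For $z\in[-1,1]^n$ put

$$I_v(z)=E\,F_v(a_1,\ldots,a_d),$$

where the $a_i$ are independent signs with means $z_{u_i}$. Call $z$ a **$\kappa$-solution** if, for every $v$,

$$I_v(z)\ge\kappa\ \Rightarrow\ z_v\ge\tfrac12,\qquad I_v(z)\le-\kappa\ \Rightarrow\ z_v\le-\tfrac12 .$$

We use two published results.

**Pure-Circuit** (Deligkas et al., 2022). The following problem is PPAD-complete. Each node of a possibly cyclic circuit is the output of exactly one gate. Values in $\{0,1,\bot\}$ must be assigned so that two kinds of gate are satisfied.

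* A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if either input is $1$.
* A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

**Fixed-point queries** (Babichenko, 2016, extending Hirsch, Papadimitriou, & Vavasis, 1989). There are absolute constants $\Lambda,\epsilon_0,c_0>0$ such that the following holds for large $n$. Suppose a randomized algorithm queries values of $f:[0,1]^n\to[0,1]^n$. If it finds $x$ with $\|f(x)-x\|_\infty\le\epsilon_0$, with probability at least $1/2$, for every $f$ that is $\Lambda$-Lipschitz in the maximum norm, then it makes at least $2^{c_0n}$ queries in the worst case.

**Lemma 2** *For each $\kappa\in(0,1)$ there is a constant $d$ for which finding a $\kappa$-solution is PPAD-hard.*

*Proof.* Read $z_v\ge1/2$ as $1$, $z_v\le-1/2$ as $0$, and anything else as $\bot$. Each node samples the inputs of its gate a constant number of times. Choose this number so that, with probability at least $(1+\kappa)/2$, its empirical means $\hat z$ all err by less than $1/4$. If $F_v$ is constant on that event, then $|I_v|\ge\kappa$ with the same sign.

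For NOR, let $F=1$ exactly when both empirical means are negative. This enforces the gate.

For PURIFY with input $u$, the first output has $F=1$ exactly when $\hat z_u>-1/4$, and the second exactly when $\hat z_u>1/4$. If $z_u\ge0$ the first output is forced to $1$. If $z_u\le0$ the second is forced to $0$. If $|z_u|\ge1/2$ both are forced to agree with the input. $\square$

**Lemma 3** *For each $\Lambda$-Lipschitz $f$ there is a network with $n$ nodes and $d=O(n\log n)$ in which every $\frac12$-solution yields an $\epsilon_0$-approximate fixed point. The input lists do not depend on $f$, and each evaluation of an $F_v$ needs one query.*

*Proof.* Let $x_i$ be $z_i+1/2$ clipped to $[0,1]$. Node $i$ samples every node $O(\log n)$ times and forms the corresponding estimate $\hat x$. By Hoeffding's inequality, $\|\hat x-x\|_\infty\le\epsilon_0/(\Lambda+1)$ with probability at least $3/4$. Let $F_i=1$ exactly when $f_i(\hat x)>\hat x_i$.

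If $f_i(x)-x_i>\epsilon_0$, then $I_i\ge1/2$. This forces $x_i=1$, contradicting $f_i(x)\le1$. The case $f_i(x)-x_i<-\epsilon_0$ is symmetric. $\square$

### A.4 Scripted environments

The actions are $\pm1$, and $z_m$ denotes the mean action at message $m$. One message is called blank.

A **script** $\omega$ is a finite word of messages with a weight $w_\omega>0$. It has a payoff $x_t\in[-1,1]$ at each position $t\ge0$, depending on the actions taken so far at its non-blank positions. The reward is $(1+x_t)/2$. Unspecified messages are blank and unspecified payoffs are zero.

After each step the environment restarts with probability $1-\alpha$. It then moves to position $0$ of a script drawn with probability $w_\omega/Z$, where $Z=\sum_\omega w_\omega$. Otherwise it advances one position. Past the end of a script it idles with blank message and zero payoff. The hidden state records the script, the position, and the earlier actions at non-blank positions.

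The restarts give the mixing assumption. Under every policy, position $t$ of $\omega$ has stationary probability $w_\omega\alpha^t/(\tau Z)$. Given that position, the earlier actions in the script are independent draws from the policy. An action affects the reward $k$ steps later only if no restart intervenes. Write

$$\partial_tx=\tfrac12\big(E\{x\mid a_t=1\}-E\{x\mid a_t=-1\}\big).$$

For a non-blank message $m$ we then have

$$e^\pi_k(m,1)-e^\pi_k(m,-1)=\frac1{D_m}\sum_{(\omega,t):\,\omega_t=m}w_\omega\,\alpha^{t+k}\,\partial_tx^\omega_{t+k},\qquad D_m=\sum_{(\omega,t):\,\omega_t=m}w_\omega\alpha^t.\tag{7}$$

Consequently the gap $Q^\pi_\Gamma(m,1)-Q^\pi_\Gamma(m,-1)$ equals $N_m/D_m$, where an occurrence $(\omega,t)$ contributes $w_\omega\sum_k\alpha^{t+k}\Gamma_k\,\partial_tx^\omega_{t+k}$ to $N_m$. Also $P(m)=D_m/(\tau Z)$.

We always include a script of weight $1$ consisting of one blank, so the blank has frequency at least $1/(\tau Z)$. Actions at the blank have no effect.

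**The amplifier.** Take $\ell,J,g$ from Lemma 1. For $0\le j\le J$ put

$$c_j=\frac{\operatorname{sign}(\Gamma_j-\Gamma_{j+\ell})}{\Gamma_j+\Gamma_{j+\ell}},$$

with $c_j=0$ if the denominator vanishes. An amplifier of weight $w$ from $u$ to $v$ consists of two scripts, each of weight $w$:

| Position $0$ | Position $\ell$ | Payoff at position $\ell+j$, $0\le j\le J$ |
|---|---|---|
| $u$ | $v$ | $c_j\Gamma_j\,a_0a_\ell$ |
| $v$ | $u$ | $-c_j\Gamma_{j+\ell}\,a_0a_\ell$ |

The payoffs lie in $[-1,1]$. The contributions to $N_u$ and $N_v$ are, respectively,

$$\begin{aligned}wz_v\sum_j\alpha^{j+\ell}c_j\,(\Gamma_{j+\ell}\Gamma_j-\Gamma_j\Gamma_{j+\ell})&=0,\\ wz_u\sum_j\alpha^{j+\ell}c_j\,(\Gamma_j^2-\Gamma_{j+\ell}^2)&=wgz_u.\end{aligned}\tag{8}$$

The contribution to each of $D_u$ and $D_v$ lies between $w$ and $2w$.

**Lemma 4** *Every network can be turned into a scripted environment in which any $(\delta/100,1/4)$-greedy policy yields a $\frac12$-solution. With $X=nd\max(\alpha^{-d},4\tau/g)$, the environment has $O(n\log X)$ messages and $1/\mu\le12\tau nX$. Only its rewards depend on the functions $F_v$.*

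*Proof.* Choose $K$ so that $W=2^{K-1}$ lies in $[X,2X)$. Give each node $v$ the messages $v_0,\ldots,v_K$. For $1\le i\le K$, add an amplifier of weight $2^{i-1}$ from $v_{i-1}$ to $v_i$.

Add also a *rule script* for $v$, of weight $\alpha^{-d}$. Its positions $0,\ldots,d-1$ show the messages $u_K$, as $u$ runs through the input list of $v$. Position $d$ shows $v_0$. At positions $d,\ldots,d+J+\ell$ the payoff is $a_dF_v(a_0,\ldots,a_{d-1})$.

Define the network vector by $z_v:=z_{v_K}$. The rule script contributes $1$ to $D_{v_0}$ and $HI_v(z)$ to $N_{v_0}$, where

$$H=\sum_{j\le J+\ell}\alpha^j\Gamma_j\ge g/2.$$

Each input occurrence contributes at most $\alpha^{-d}$ to the denominator of its message, and at most $\tau$ in absolute value to the numerator. There are $nd$ such occurrences in all.

Suppose $I_v(z)\ge1/2$. Since $g/12>\delta/100$, any message with gap at least $g/12$ has mean action at least $1/2$. We apply this along the chain, using (8).

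* At $v_0$, $N\ge g/4$ and $D\le3$.
* At $v_i$ with $1\le i<K$, $N=2^{i-1}gz_{v_{i-1}}\ge2^{i-1}g/2$ and $D\le6\cdot2^{i-1}$.
* At $v_K$, $N\ge Wg/2-nd\tau\ge Wg/4$ and $D\le2W+nd\alpha^{-d}\le3W$.

The gap is at least $g/12$ at each stage, so $z_v\ge1/2$. The case $I_v(z)\le-1/2$ is symmetric.

Finally, every $D_m$ is at least $1$, and $Z\le1+n(\alpha^{-d}+4W)\le6nW$. This gives the bound on $\mu$. $\square$

### A.5 Proofs of Theorems 2–4

**Theorem 2.** Apply Lemma 4 to the networks of Lemma 2 with $\kappa=1/2$. The numbers $d,\ell,J$ are constants, so the environment has polynomial size and $1/\mu$ is polynomial. This proves hardness.

For membership, let $\tilde Q^\pi$ be (1) truncated at a constant $L$ with $\tau\alpha^L\le\epsilon/4$. It is computable in polynomial time. By the contraction estimate in A.1 and the bound $P^\pi(m)\ge\mu$, it is Lipschitz in $\pi$ with a polynomial constant.

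Let $\Psi(\pi)(\cdot|m)$ be the Euclidean projection of $\pi(\cdot|m)+\tilde Q^\pi(m,\cdot)$ onto the simplex. For a polynomial-time computable self-map of a polytope with such a Lipschitz bound, finding $\pi$ with $\|\Psi(\pi)-\pi\|_\infty\le\iota$ is in PPAD (Etessami & Yannakakis, 2010).

The projection has the form $\max\{0,\pi(a|m)+\tilde Q^\pi(m,a)-\nu_m\}$ for some number $\nu_m$. Hence every action has $\tilde Q^\pi(m,a)\le\nu_m+\iota$, and every action used by $\Psi(\pi)$ has $\tilde Q^\pi(m,a)\ge\nu_m-\iota$. For a sufficiently small inverse polynomial $\iota$, the Lipschitz bound shows that $\Psi(\pi)$ is $(\epsilon,0)$-greedy. $\square$

**Theorem 3.** Apply Lemma 4 to the networks of Lemma 3 with $n=\lfloor\tau\rfloor$. For $\tau\ge2$ we have $\alpha^{-d}\le4^{d/\tau}=\tau^{O(1)}$. Since $\delta\le\tau$, it follows that $X\le\tau^{O(1)}/\delta$, which gives the stated bounds on the messages and on $\mu$.

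A step from any hidden state can be simulated with at most one query to $f$. A successful learner therefore finds an $\epsilon_0$-approximate fixed point using no more queries than steps. The query lower bound completes the proof. $\square$

**Theorem 4.** For $\epsilon>\delta$, use the exact form of the procedure in A.1 with $\eta$ a sufficiently small constant multiple of $\theta$.

Let $\epsilon<\delta$. Linear programming duality gives

$$\min_c\sum_{k\le J}\alpha^k|\Gamma_k-c|=\max\Big\{\sum_{k\le J}\alpha^k\Gamma_ky_k:\ |y_k|\le1,\ \sum_{k\le J}\alpha^ky_k=0\Big\}.$$

The left side tends to $\delta$ as $J$ grows. Fix $J$ and a rational feasible $y$ with objective value $S>\epsilon$. Take a network from Lemma 2 with $\epsilon/S<\kappa<1$, and put $T=d+J$.

Use one message for each node. For every node $v$ and every $k\le J$, add a script of weight $\alpha^k$. It shows the inputs of $v$ at positions $0,\ldots,d-1$, shows $v$ at position $T-k$, and has payoff $y_k\,a_{T-k}F_v(a_0,\ldots,a_{d-1})$ at position $T$. Add one-position scripts with zero payoff so that all the $D_v$ equal their maximum $D$.

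In (7), the occurrences at a given input position cancel when summed over $k$, because $\sum_k\alpha^ky_k=0$. What remains is

$$e^\pi_k(v,1)-e^\pi_k(v,-1)=\theta\,\alpha^ky_k\,I_v(z),\qquad\theta=\alpha^T/D,$$

with $y_k=0$ for $k>J$. Thus (2) holds, and $1/\theta$ and $1/\mu$ are polynomial. The gap at $v$ is $\theta SI_v(z)$. Since $S\kappa>\epsilon$, every $(\theta\epsilon,1/4)$-greedy policy is a $\kappa$-solution. $\square$

### A.6 Proofs for Section 5

**Corollary.** In a scripted environment, the law of the later messages and actions does not depend on $a_0$. The bootstrap term in (6) is therefore the same for both actions. It follows that the gaps of $q$ are within $\delta/200$ of those of $Q^\pi_\Gamma$.

An action trailing by more than $\delta/100$ under $Q^\pi_\Gamma$ thus trails by more than $\delta/200$ under $q$. Under either rule its probability is at most $1/4$, since $1/(1+e^{3/2})<1/4$. Hence $\pi$ is $(\delta/100,1/4)$-greedy. $\square$

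**Theorem 5.** Start from a Pure-Circuit instance. Use binary trees of copy nodes to give every gate a private copy of each input. Each node then has at most two incoming and two outgoing edges.

Give each node $v$ an affine form $\varphi_v(z)=\sum_{u\to v}\sigma_{uv}z_u+b_v$:

* $z_u$ for a copy;
* $-z_u-z_{u'}-3/4$ for the output of NOR;
* $z_u+1/4$ and $z_u-1/4$ for the two outputs of PURIFY.

Read values as in Lemma 2. All gates are satisfied provided that $\varphi_v\ge1/4$ implies $z_v\ge1/2$, and $\varphi_v\le-1/4$ implies $z_v\le-1/2$.

Message $v$ is emitted by two states $(v,\xi)$, $\xi=\pm1$, with reward $(1+\xi a)/2$. From either state, each outgoing edge $v\to v'$ is followed with probability $1/4$. The edge leads in exactly $\ell$ steps to $(v',\sigma_{vv'}a)$. Each intermediate position has its own message and two states that carry the sign. With the remaining probability the process moves to a hub, which has its own message. All other rewards are $1/2$.

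The hub stays put with probability $1/2$. Otherwise it moves to a node $v$ chosen in proportion to $h_v=1-\operatorname{indegree}(v)/4$, and draws $\xi$ with mean $b_v/(4h_v)$.

The messages form a Markov chain that is unaffected by actions. It has a stationary flow of $1$ through each node, $1/4$ along each edge, and $h_v$ from the hub to $v$. Hence $E\{\xi\mid v\}=\varphi_v(z)/4$. An action affects only the rewards at lags $0$ and $\ell$, so the gap at $v$ is

$$\frac{\varphi_v(z)}4+\frac{\Gamma_\ell}4\sum_{v\to v'}\sigma_{vv'}z_{v'}.$$

The second term is at most $1/32$ in absolute value. When $|\varphi_v|\ge1/4$, the gap therefore has the sign of $\varphi_v$ and magnitude at least $1/32>1/40$. This gives the required implications. Bootstrap terms cancel as in the Corollary. $\square$

**Theorem 6.** Take the instances of Theorem 2 with $\Gamma=(1,0,0,\ldots)$ and $\alpha=1/2$, so that $\delta=1$. After every original step insert $L$ clock steps. These show $L$ new messages in order, give reward zero, and carry the next original state unchanged.

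Fix a policy $\pi$. Consider the fully observed MDP that runs through the clock and then draws an original message independently with its original frequency. Its reward at $(m,a)$ has the conditional law that $\pi$ induces in the POMDP.

A window of length $L$ contains at most one original step, so its stationary law is the same in both environments. A test that accepts $\pi$ in the POMDP therefore accepts it in this MDP. By soundness, $\pi$ is $(1/100,1/4)$-greedy for $e_0^\pi$, and so it solves the original instance. $\square$

## References

Anagnostides, I., Chauhan, R., Panageas, I., Sandholm, T., & Yan, J. (2026). On the computational complexity of performative prediction. Preprint.

Babichenko, Y. (2016). Query complexity of approximate Nash equilibria. *Journal of the ACM, 63*(4).

Baxter, J., & Bartlett, P. L. (2001). Infinite-horizon policy-gradient estimation. *Journal of Artificial Intelligence Research, 15,* 319-350.

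Daskalakis, C., Goldberg, P. W., & Papadimitriou, C. H. (2009). The complexity of computing a Nash equilibrium. *SIAM Journal on Computing, 39,* 195-259.

Daskalakis, C., Golowich, N., & Zhang, K. (2023). The complexity of Markov equilibrium in stochastic games. In *Conference on Learning Theory.*

de Farias, D. P., & Van Roy, B. (2000). On the existence of fixed points for approximate value iteration and temporal-difference learning. *Journal of Optimization Theory and Applications, 105,* 589-608.

Deligkas, A., Fearnley, J., Hollender, A., & Melissourgos, T. (2022). Pure-Circuit: Strong inapproximability for PPAD. In *Symposium on Foundations of Computer Science.*

Deligkas, A., Fearnley, J., Hollender, A., & Melissourgos, T. (2023). Tight inapproximability for graphical games. In *AAAI Conference on Artificial Intelligence.*

Etessami, K., & Yannakakis, M. (2010). On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing, 39,* 2531-2597.

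Gordon, G. J. (1996). Chattering in SARSA($\lambda$). Technical report, Carnegie Mellon University.

Hirsch, M. D., Papadimitriou, C. H., & Vavasis, S. A. (1989). Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity, 5,* 379-416.

Jaakkola, T., Singh, S. P., & Jordan, M. I. (1995). Reinforcement learning algorithm for partially observable Markov decision problems. In *Advances in Neural Information Processing Systems 7.*

Kakade, S., & Langford, J. (2002). Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning.*

Kar, A., Chandak, S., Singh, R., Sinhahajari, S., Moulines, E., Bhatnagar, S., & Bambos, N. (2026). Policy gradient methods for non-Markovian reinforcement learning. arXiv:2605.10816.

Meyn, S. (2024). The projected Bellman equation in reinforcement learning. *IEEE Transactions on Automatic Control, 69.*

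Nota, C., & Thomas, P. S. (2020). Is the policy gradient a gradient? In *International Conference on Autonomous Agents and Multiagent Systems.*

Papadimitriou, C. H. (1994). On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences, 48,* 498-532.

Pendrith, M. D., & McGarity, M. J. (1998). An analysis of direct reinforcement learning in non-Markovian domains. In *International Conference on Machine Learning.*

Perkins, T. J., & Pendrith, M. D. (2002). On the existence of fixed points for Q-learning and Sarsa in partially observable domains. In *International Conference on Machine Learning.*

Perkins, T. J., & Precup, D. (2003). A convergent form of approximate policy iteration. In *Advances in Neural Information Processing Systems 15.*

Singh, S. P., Jaakkola, T., & Jordan, M. I. (1994). Learning without state-estimation in partially observable Markovian decision processes. In *International Conference on Machine Learning.*

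Tewolde, E., Oesterheld, C., Conitzer, V., & Goldberg, P. W. (2023). The computational complexity of single-player imperfect-recall games. In *International Joint Conference on Artificial Intelligence.*

Vlassis, N., Littman, M. L., & Barber, D. (2012). On the computational complexity of stochastic controller optimization in POMDPs. *ACM Transactions on Computation Theory, 4*(4).

Zhang, S., Tachet des Combes, R., & Laroche, R. (2023). On the convergence of SARSA with linear function approximation. In *International Conference on Machine Learning.*
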